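# STATIONARY EQUILIBRIA OF ROBUST CONSTRAINED MARKOV GAMES: EXACTLY HOW MUCH OF THE WORST CASE CAN BE ENFORCED

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Finite robust constrained Markov games have a Lagrangian-stationary equilibrium under a robust Slater condition. That equilibrium meets its budgets under one kernel, and under another it can overspend by an arbitrary factor. We determine how much more stationary policies can guarantee. Give the objective and each of the $J$ costs a weight $p_k\in[0,1]$ on its own worst case, so that unit weights define an exact robust feasible Nash equilibrium. We prove that every game satisfying Slater's condition has a stationary equilibrium with these weights if and only if $p_0+\dots+p_J\le1$. The existence theorem contains the earlier one at $p=0$, keeps its multiplier bound, and needs a weaker Slater condition. It covers compact action spaces, adversaries that also change rewards and costs, and, with a public signal, continuous states. A single budget can always be enforced against every kernel. With $J$ budgets, a Slater margin above $1-1/J$ times the spread of the costs across kernels suffices. That constant is optimal: below it, a game can have no robustly feasible stationary profile.

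## 1 INTRODUCTION

Suppose several drones share an airspace, each with an energy budget, and the wind is known only approximately. An equilibrium is useful to their operators if the budgets hold in every admissible wind. Robust constrained Markov games (RCMGs; Chang et al., 2026) express this requirement through the robust feasible Nash equilibrium (RFNE).

The available existence theorem gives less. Anonymous (2027, Theorem 1) proves that a finite, $(s,\mathbf a)$-rectangular RCMG satisfying robust Slater has a *Lagrangian-stationary* equilibrium. Its budgets are checked only at a kernel that minimizes reward minus weighted cost. That kernel need not be the costliest, and the resulting violation is unbounded (Section 4.1).

This paper keeps the stationary policies of that theorem and asks three questions. Can the budgets be checked at their true worst cases? Does existence extend beyond tabular games? Where do the guarantees of stationary policies end?

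We make three contributions. (1) We prove existence for a family of equilibria indexed by weights $p$ on the worst cases, whenever the weights sum to at most one (Theorem 1). The earlier theorem is the tabular case with $p=0$. (2) We derive worst-case feasibility. With one budget it needs no further assumption, and with several it needs an explicit Slater margin (Corollaries 1 and 2). (3) We show that both the weight condition and the margin are optimal, already in finite $(s,\mathbf a)$-rectangular games and at every discount factor (Theorems 2 and 3).

## 2 RELATED WORK

Three lines bear on these questions: constrained games, robust games, and models with both features.

Constrained Markov games with a known kernel have stationary equilibria under Slater's condition on finite state spaces (Altman & Shwartz, 2000) and countable ones (Jaśkiewicz & Nowak, 2021). On general spaces stationary Nash equilibria can fail even without constraints (Levy & McLennan, 2015). A public signal restores existence in unconstrained games (Nowak & Raghavan, 1992). For constrained games, Jaśkiewicz & Nowak (2022) obtain approximate and weak correlated equilibria, and describe public-signal equilibria as a challenge. Our treatment of continuous states adds multipliers and adversaries to the Nowak–Raghavan argument.

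Finite robust Markov games without budgets have stationary equilibria (Kardeş et al., 2011). Our adversary is state-rectangular in the sense of Wiesemann et al. (2013).

With both features, strong duality can fail for a single agent (Ma et al., 2025), and Markov policies can be suboptimal (Ganguly & Ghosh, 2025). Kitamura et al. (2026) prove that robust feasibility is NP-hard, using the fact that different costs select different worst kernels. Our counterexamples use the same fact to rule out existence. The closest work is Anonymous (2027), which corrects the existence claim of Chang et al. (2026). We borrow its fixed point over policies, adversaries and boxed multipliers, and its use of Slater's condition to keep the multipliers off the ceiling. Weighting a worst case against a best case is the criterion of Hurwicz (1951).

## 3 PRELIMINARIES

There are $N$ agents, states $\mathcal S$, joint actions $\mathcal A=\prod_i\mathcal A_i$, a discount $\gamma\in(0,1)$ and an initial law $\rho$. Nature picks $u\in\mathcal U$, and the next state has law $P(\cdot\mid s,\mathbf a,u)$. Agent $i$ has a reward $R_i$ and $J\ge1$ costs $C_{i,j}$ with budgets $c_{i,j}$. We set $C_{i,0}=-R_i$, so all *criteria* $k=0,\dots,J$ are losses. The index $j$ always ranges over $1,\dots,J$.

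**Policies and values.** A policy $\pi_i$ and a *nature* $\nu$ are Borel maps from the current observation to $\Delta(\mathcal A_i)$ and $\Delta(\mathcal U)$. If $\mathcal S$ is finite or countable, the observation is the state. Otherwise it is $(s,z)$, where the public signal $z$ is drawn uniformly from $[0,1]$, independently at each step. Given the observation, everyone randomizes independently. Define

$$\Lambda_{i,k}(\pi,\nu)=\mathbf E_{\pi,\nu,\rho}\sum_{t\ge0}\gamma^tC_{i,k}(s_t,\mathbf a_t,u_t),\qquad \overline\Lambda_{i,k}(\pi)=\sup_\nu\Lambda_{i,k}(\pi,\nu),\qquad \underline\Lambda_{i,k}(\pi)=\inf_\nu\Lambda_{i,k}(\pi,\nu).$$

**Assumption 1.**

*(A1) $\mathcal S$ is standard Borel, and $\mathcal U$ and the $\mathcal A_i$ are nonempty compact metric spaces. Each $C_{i,k}$ is Borel in $s$, continuous in $(\mathbf a,u)$, and bounded in magnitude by $\bar R$.*

*(A2) $P$ is a Borel kernel, continuous in $(\mathbf a,u)$ in total variation for each $s$. All its values are absolutely continuous with respect to one probability measure $\mu$.*

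*(A3) There is $\xi>0$ such that, for every $i$, $\pi_{-i}$ and $\nu$, some $\pi_i$ satisfies $\Lambda_{i,j}(\pi_i,\pi_{-i},\nu)\le c_{i,j}-\xi$ for all $j$.*

*Robust Slater* is the stronger requirement that one $\pi_i$ work for all $\nu$.

A *tabular RCMG* has finite $\mathcal S$ and $\mathcal A$ and a compact set of kernels $\mathcal P=\bigotimes\mathcal P(s,\mathbf a)$. It satisfies (A1) and (A2) with $\mathcal U=\mathcal P$ and $P(\cdot\mid s,\mathbf a,u)=u(\cdot\mid s,\mathbf a)$. A nature then induces a kernel in the cellwise convex hull of $\mathcal P$. Deterministic natures induce kernels in $\mathcal P$ and attain both extrema above (Appendix A), so the robust values are the usual ones.

The model also covers bounded shifts $u$ of continuous actions, provided the transition density is $L^1$-continuous in the executed action. Deterministic continuous dynamics generally violate (A2).

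**Errors and spreads.** A policy $\pi_i$ is *robustly feasible* against $\pi_{-i}$ if $\overline\Lambda_{i,j}(\pi)\le c_{i,j}$ for all $j$. A profile is robustly feasible if this holds for every agent. Let $c_{i,0}=c_{i,0}(\pi_{-i})$ be the infimum of $\overline\Lambda_{i,0}(\cdot,\pi_{-i})$ over robustly feasible policies, with $\inf\emptyset=+\infty$. Put

$$e_{i,k}(\pi)=\overline\Lambda_{i,k}(\pi)-c_{i,k},\qquad \omega_k=\sup_{i,\pi}\big(\overline\Lambda_{i,k}(\pi)-\underline\Lambda_{i,k}(\pi)\big).$$

Thus $e_{i,0}$ is the Nash gap and $e_{i,j}$ is the worst-case overspend. An *exact RFNE* has all errors at most zero. The *spread* $\omega_k$ measures how far nature alone can move criterion $k$. Finally, let

$$D=\max_i\Big(\sup_{\pi,\nu}\Lambda_{i,0}-\inf_{\pi,\nu}\Lambda_{i,0}\Big)\le \frac{2\bar R}{1-\gamma}.$$

**The surrogate.** For $\lambda_i\in\mathbb R_+^J$ set $\lambda_{i,0}=1$ and

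$$G_i(\pi,\nu;\lambda_i)=\sum_{k=0}^J\lambda_{i,k}\Lambda_{i,k}(\pi,\nu).$$

Up to sign and a policy-independent constant, $\sup_\nu G_i$ is the surrogate Lagrangian of Chang et al. (2026). In a Lagrangian-stationary equilibrium each agent minimizes $\sup_\nu G_i$, and feasibility and complementary slackness hold at one maximizing $\nu$.

## 4 METHODOLOGY: WEIGHTING THE WORST CASES

### 4.1 Feasibility at one kernel does not protect a budget

Take one agent with budget $1/2$ and a single decision. The safe action has total reward and cost $(0,0)$. After the risky action nature chooses between $(1,1)$ and $(W+1,W)$, where $W>1$. Robust Slater holds. The worst-case penalized reward of the risky action is $\min\{1-\lambda,\ W+1-\lambda W\}$.

If $\lambda<1$, the agent plays risky and is infeasible under every kernel. If $\lambda>1$, it plays safe and violates complementary slackness. At $\lambda=1$ the first outcome is the unique minimizer, and slackness forces risky play with probability $1/2$. The only Lagrangian-stationary policy therefore has worst-case cost $W$ times its budget.

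### 4.2 Weighted equilibria and their existence

For $p\in[0,1]^{J+1}$ write $|p|=\sum_kp_k$.

**Definition 1** ($p$-RFNE)**.** *A profile $\pi$ is a $p$-RFNE if, for all $i$ and all $k=0,\dots,J$,*

$$p_k\overline\Lambda_{i,k}(\pi)+(1-p_k)\underline\Lambda_{i,k}(\pi)\le c_{i,k}.$$

Unit weights give the exact RFNE. Every $p$-RFNE satisfies

$$e_{i,k}(\pi)\le(1-p_k)\,\omega_k.\tag{1}$$

For $|p|\le1$ we let the multipliers respond to the weighted values

$$H^p_{i,k}(\pi,\nu)=p_k\overline\Lambda_{i,k}(\pi)+(|p|-p_k)\underline\Lambda_{i,k}(\pi)+(1-|p|)\Lambda_{i,k}(\pi,\nu).\tag{2}$$

**Definition 2** ($p$-Lagrangian-stationary)**.** *A triple $(\pi^*,\lambda^*,(\nu_i^*)_i)$ is $p$-Lagrangian-stationary if, for each $i$:*

1. *$\pi_i^*$ minimizes $G_i(\cdot,\pi^*_{-i},\nu_i^*;\lambda_i^*)$;*
2. *$\nu_i^*$ maximizes $G_i(\pi^*,\cdot\,;\lambda_i^*)$;*
3. *$H^p_{i,j}(\pi^*,\nu_i^*)\le c_{i,j}$ for all $j$, with equality when $\lambda^*_{i,j}>0$.*

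Conditions 1 and 2 form a saddle point, so $\pi_i^*$ also minimizes $\sup_\nu G_i$. At $p=0$ such a triple is therefore Lagrangian-stationary in the earlier sense.

**Theorem 1** (existence)**.** *Under Assumption 1, for every $p$ with $|p|\le1$ there is a $p$-Lagrangian-stationary triple with $\sum_j\lambda^*_{i,j}\le D/\xi$ for every agent. Its profile $\pi^*$ is a $p$-RFNE.*

Taking $p=0$ in a tabular game recovers Theorem 1 of Anonymous (2027), including its multiplier bound. Appendix A gives the proof. The main step reads $p$ as a lottery over the worst natures of the separate criteria, whose expected loss the surrogate dominates.

Table 1: Existence in stationary policies under Slater's condition.

| notion | budgets checked at | guaranteed to exist |
|---|---|---|
| Lagrangian-stationary (Anonymous, 2027) | one surrogate kernel | in tabular games |
| $p$-RFNE, $\sum_kp_k\le1$ | weight $p_j$ on the worst case | under Assumption 1 (Theorem 1) |
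| $(0,1)$-RFNE, one budget | every kernel | under Assumption 1 (Corollary 1) |
| $p$-RFNE, $\sum_kp_k>1$ | weight $p_j$ on the worst case | no, even in tabular games (Theorem 2) |

### 4.3 Budgets that hold against every nature

**Corollary 1** (one budget)**.** *Let Assumption 1 hold with $J=1$. There are a robustly feasible profile $\pi^*$ and multipliers $\lambda_i^*\le D/\xi$ such that each agent optimizes its surrogate, $\lambda_i^*(c_{i,1}-\overline\Lambda_{i,1}(\pi^*))=0$, and the Nash gap is at most $\omega_0$.*

This is Theorem 1 at $p=(0,1)$. The gap bound does not depend on $\xi$. In Section 4.1 this equilibrium plays risky with probability $1/(2W)$, which is the exact RFNE. For any $J$, Theorem 1 and (1) also give an exact RFNE whenever at most one spread $\omega_k$ is nonzero.

**Corollary 2** (several budgets)**.** *Let Assumption 1 hold and put $\kappa=(1-1/J)\max_{j\ge1}\omega_j$. If $\xi>\kappa$, some robustly feasible profile has Nash gap at most $\omega_0+\kappa D/(\xi-\kappa)$. In a tabular game a robustly feasible profile also exists when $\xi=\kappa$.*

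## 5 LIMITS OF STATIONARY POLICIES

Appendix B proves the two results of this section. In both constructions each nonterminal state can be visited at only one time. The conclusions therefore also hold for time-dependent Markov policies.

### 5.1 The total weight cannot exceed one

**Theorem 2** (sharp weights)**.** *Fix $J\ge1$, $\gamma\in(0,1)$ and $p\in[0,1]^{J+1}$ with $|p|>1$. There are $\delta>0$ and a two-agent tabular RCMG with nonnegative costs, robust Slater and all spreads at most $1$, in which every stationary profile has*

$$e_{i,k}(\pi)\ge1-p_k+\delta\quad\text{for some }i,k.$$

*In particular, it has no $p$-RFNE.*

Theorems 1 and 2 thus identify exactly the weights for which (1) can be guaranteed. For example, all errors can be kept below $J/(J+1)$ times their spreads, in the weak sense, and no smaller common factor works. Taking $p=(\varepsilon,1)$ shows that the factor $1$ multiplying $\omega_0$ in Corollary 1 is optimal.

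The construction gives one agent many good deterministic policies, called modes. The other agent forces it to randomize among them. A stationary policy later forgets which mode it drew, and nature drives one criterion almost to its maximum.

### 5.2 Below the margin threshold feasibility itself can fail

**Theorem 3** (sharp margin)**.** *Fix $J\ge2$, $\gamma\in(0,1)$ and $0<\xi<1-1/J$. Some tabular RCMG with nonnegative costs and all spreads at most $1$ satisfies robust Slater with margin $\xi$ and has no robustly feasible stationary profile.*

In this game every agent always has a strictly safe response, yet the agents cannot all be safe at once. Hence the constant $1-1/J$ in Corollary 2 cannot be lowered, even if optimality is abandoned.

## 6 CONCLUSION

Under Slater's condition, stationary policies can enforce a total weight of one on the worst cases, divided freely among the objective and the budgets. In general they can enforce no more. This protects one budget against every nature, and several budgets once the margin passes a sharp threshold.

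The results concern existence and give no learning algorithm. The negative results do not cover policies with memory. Theorem 3 uses a number of agents that grows as $\xi$ approaches the threshold, and we have not determined the feasibility threshold for a fixed number of agents. We do not claim that the gap bound in Corollary 2 is optimal.

## A PROOFS: EXISTENCE UP TO TOTAL WEIGHT ONE

**Setting and notation.** Replacing $\mu$ by $(\mu+\rho)/2$, assume $\rho\ll\mu$. If $\mathcal S$ is countable, take $\mu$ positive at every state and regard policies and natures as constant in $z$. A distribution written in place of an action denotes integration against it. We use two published results.

**(F1)** (Fan, 1952; Glicksberg, 1952.) Let $X$ be a nonempty compact convex subset of a locally convex Hausdorff space. A correspondence from $X$ to itself with closed graph and nonempty convex values has a fixed point. Moreover, a game with finitely many players, compact metric action sets and continuous payoffs has a mixed Nash equilibrium.

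**(F2)** (Aliprantis & Border, 2006, Theorem 18.19.) Let $g(t,y)$ be measurable in $t$ and continuous in $y$, with $y$ in a nonempty compact metric space. Then $\max_yg(t,y)$ is measurable and is attained by a measurable choice $y(t)$.

For $f\in L^\infty(\mu)$ put

$$Q_{i,k}f(s,\mathbf a,u)=C_{i,k}(s,\mathbf a,u)+\gamma\int f\,dP(\cdot\mid s,\mathbf a,u).$$

By (A2), this is independent of the version of $f$ and continuous in $(\mathbf a,u)$. Define

$$T^{\pi,\nu}_{i,k}f(s)=\int_0^1Q_{i,k}f\big(s,\pi(s,z),\nu(s,z)\big)\,dz,\qquad \overline T^{\pi}_{i,k}f(s)=\int_0^1\max_uQ_{i,k}f\big(s,\pi(s,z),u\big)\,dz,$$

and define $\underline T^\pi_{i,k}$ with a minimum. These are monotone $\gamma$-contractions on $L^\infty(\mu)$. Their fixed points integrate against $\rho$ to $\Lambda_{i,k}(\pi,\nu)$, $\overline\Lambda_{i,k}(\pi)$ and $\underline\Lambda_{i,k}(\pi)$, respectively.

For the first operator this follows by iteration. The fixed point $v$ of the second satisfies $v\ge T_{i,k}^{\pi,\nu}v$ for every $\nu$, with equality for a deterministic $\nu$ supplied by (F2). Iterating proves the claim and shows that the supremum is attained. The third case is symmetric.

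### A.1 The surrogate dominates the weighted values

**Lemma 1.** *If $|p|\le1$ and $\nu^*$ maximizes $G_i(\pi,\cdot\,;\lambda_i)$, then*

$$\sum_{k=0}^J\lambda_{i,k}H^p_{i,k}(\pi,\nu^*)\le G_i(\pi,\nu^*;\lambda_i).$$

*Proof.* Let $\nu^l$ attain $\overline\Lambda_{i,l}(\pi)$. The multipliers are nonnegative, so

$$G_i(\pi,\nu^*;\lambda_i)\ge G_i(\pi,\nu^l;\lambda_i)\ge\lambda_{i,l}\overline\Lambda_{i,l}(\pi)+\sum_{k\ne l}\lambda_{i,k}\underline\Lambda_{i,k}(\pi).$$

Multiply by $p_l$, sum over $l=0,\dots,J$, and add $(1-|p|)G_i(\pi,\nu^*;\lambda_i)$ to both sides. □

### A.2 A fixed point with boxed multipliers

**Lemma 2.** *Assume (A1), (A2) and $|p|\le1$, and fix $\bar\lambda>0$. Some triple satisfies conditions 1 and 2 of Definition 2 together with*

$$\lambda^*_{i,j}\in\arg\max_{0\le t\le\bar\lambda}\ t\,\big(H^p_{i,j}(\pi^*,\nu^*_i)-c_{i,j}\big)\quad\text{for all }i,j.\tag{3}$$

*Proof.* **Step 1: stage games.** Let $B=\bar R/(1-\gamma)$ and $d=3N(J+1)$. Let $X$ consist of the pairs $x=(f,\lambda)$, where $\lambda\in[0,\bar\lambda]^{NJ}$ and $f=(f_{i,k},f^+_{i,k},f^-_{i,k})_{i,k}$ has $d$ components in the radius-$B$ ball of $L^\infty(\mu)$. With the weak* topology on $f$, the set $X$ is compact and convex. It is metrizable because $L^1(\mu)$ is separable.

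For each $(s,x)$ consider a game with $2N$ players. Agent $i$ chooses $a_i$ to minimize, and nature $i$ chooses $u_i$ to maximize,

$$\sum_{k=0}^J\lambda_{i,k}Q_{i,k}f_{i,k}(s,\mathbf a,u_i).$$

Its mixed profiles $\theta=(\sigma,\tau)$ form the compact convex metrizable set $\Theta=\prod_i\Delta(\mathcal A_i)\times\Delta(\mathcal U)^N$. Let $r(s,x,\theta)\ge0$ be the sum of the players' best deviation gains. The equilibrium set $E(s,x)=\{\theta:r(s,x,\theta)=0\}$ is nonempty by (F1). Let $\Phi(s,x,\theta)\in[-B,B]^d$ have the components

$$Q_{i,k}f_{i,k}(s,\sigma,\tau_i),\qquad\max_uQ_{i,k}f^+_{i,k}(s,\sigma,u),\qquad\min_uQ_{i,k}f^-_{i,k}(s,\sigma,u).$$

Both $r$ and $\Phi$ are Borel in $s$. For fixed $s$ they are jointly continuous in $(x,\theta)$. Indeed, by (A2) the transition densities at $s$ form a norm-compact subset of $L^1(\mu)$. A bounded weak* convergent sequence converges uniformly on such a set. Hence the $Q$-functions converge uniformly in $(\mathbf a,u)$ whenever $x^n\to x$, which gives the joint continuity.

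Define the continuous functions

$$h_{i,j}(x)=\int\big[p_jf^+_{i,j}+(|p|-p_j)f^-_{i,j}+(1-|p|)f_{i,j}\big]\,d\rho.$$

Let $\mathcal L(x)$ be the set of $\lambda'\in[0,\bar\lambda]^{NJ}$ maximizing $\sum_{i,j}\lambda'_{i,j}(h_{i,j}(x)-c_{i,j})$. This correspondence has closed graph and nonempty convex values.

We seek $x=(f,\lambda)$ with $\lambda\in\mathcal L(x)$ and a Borel map $\theta(s,z)$ such that, for $\mu$-almost every $s$,

$$\theta(s,z)\in E(s,x)\ \text{ for all }z,\qquad f(s)=\int_0^1\Phi(s,x,\theta(s,z))\,dz.\tag{4}$$

**Step 2: countable states.** On $X\times\Theta^{\mathcal S}$, send $(x,\theta)$ to the set of $(f',\lambda',\theta')$ such that:

- $f'(s)=\Phi(s,x,\theta(s))$ for every $s$;
- $\lambda'\in\mathcal L(x)$;
- each component of $\theta'(s)$ is a best reply to $\theta(s)$ in the stage game at $(s,x)$.

Here bounded weak* convergence is pointwise convergence. By Step 1 the correspondence has closed graph, and its values are nonempty and convex. A fixed point from (F1) satisfies $\lambda\in\mathcal L(x)$ and (4), with no dependence on $z$.

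**Step 3: uncountable states.** This step follows Nowak & Raghavan (1992). Let $\Gamma(s,x)$ be the convex hull of the compact set $\Phi(s,x,E(s,x))$. Let $\mathcal F(x)$ be the set of $g\in L^\infty(\mu)^d$ with $g(s)\in\Gamma(s,x)$ almost everywhere. This set is convex. It is nonempty because (F2), applied to $-r$, selects stage equilibria measurably.

To prove that $\mathcal F$ has closed graph, let $x^n\to x$, $g^n\in\mathcal F(x^n)$ and $g^n\to g$. Fix $b\in\mathbb Q^d$. Compactness of $\Theta$ and continuity of $r$ and $\Phi$ give

$$\psi(s):=\limsup_n b^\top g^n(s)\le\max_{y\in\Gamma(s,x)}b^\top y\quad\text{almost everywhere.}$$

For every Borel set $Y$, weak* convergence and the reverse Fatou lemma give $\int_Yb^\top g\,d\mu\le\int_Y\psi\,d\mu$. Thus $b^\top g\le\psi$ almost everywhere. There are countably many $b$, and $\Gamma(s,x)$ is compact and convex, so $g\in\mathcal F(x)$.

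By (F1), $\mathcal F\times\mathcal L$ has a fixed point $x=(f,\lambda)$. Fix a Borel version of $f$. Using (F2), choose a probability vector $(\alpha_0,\dots,\alpha_d)$ and points $\theta^0,\dots,\theta^d\in\Theta$, all Borel in $s$, that minimize

$$\sum_lr(s,x,\theta^l)+\Big\|f(s)-\sum_l\alpha_l\Phi(s,x,\theta^l)\Big\|.$$

By Carathéodory's theorem the minimum is zero almost everywhere. Split $[0,1]$ into consecutive intervals of lengths $\alpha_l(s)$, and set $\theta(s,z)=\theta^l(s)$ on the $l$th. This gives (4).

**Step 4: verification.** In either case let $\pi^*$ and $\nu_i^*$ be the components of $\theta$, and let $\lambda^*=\lambda$. By (4), the functions $f_{i,k}$, $f^+_{i,k}$ and $f^-_{i,k}$ are the fixed points of $T^{\pi^*,\nu_i^*}_{i,k}$, $\overline T^{\pi^*}_{i,k}$ and $\underline T^{\pi^*}_{i,k}$. Hence $h_{i,j}(x)=H^p_{i,j}(\pi^*,\nu_i^*)$, which proves (3).

Put $w=\sum_k\lambda^*_{i,k}f_{i,k}$, and let $T^{\pi,\nu}$ be the evaluation operator for the stage loss $\sum_k\lambda^*_{i,k}C_{i,k}$. The stage equilibrium conditions give, for all $\nu$ and $\pi_i$,

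$$T^{\pi^*,\nu}w\le w=T^{\pi^*,\nu_i^*}w\le T^{(\pi_i,\pi^*_{-i}),\nu_i^*}w.$$

Iterate the two outer operators and integrate against $\rho$. This proves conditions 2 and 1. □

### A.3 The existence theorem and its corollaries

*Proof of Theorem 1.* Apply Lemma 2 with $\bar\lambda=D/\xi+1$. Fix $i$ and abbreviate $H_k=H^p_{i,k}(\pi^*,\nu_i^*)$. Comparing with $t=0$ in (3) gives $\lambda^*_{i,j}H_j\ge\lambda^*_{i,j}c_{i,j}$. By Lemma 1 and condition 1, every $\pi=(\pi_i,\pi^*_{-i})$ satisfies

$$H_0+\sum_j\lambda^*_{i,j}c_{i,j}\le G_i(\pi^*,\nu_i^*;\lambda_i^*)\le G_i(\pi,\nu_i^*;\lambda_i^*).$$

Rearranging,

$$H_0\le\Lambda_{i,0}(\pi,\nu_i^*)+\sum_j\lambda^*_{i,j}\big(\Lambda_{i,j}(\pi,\nu_i^*)-c_{i,j}\big).\tag{5}$$

First let $\pi_i$ be the response given by (A3) against $(\pi^*_{-i},\nu_i^*)$. Since $H_0$ is a convex combination of values of $\Lambda_{i,0}$, inequality (5) gives

$$\xi\sum_j\lambda^*_{i,j}\le\Lambda_{i,0}(\pi,\nu_i^*)-H_0\le D.$$

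No multiplier therefore equals $\bar\lambda$. By (3), $H_j\le c_{i,j}$, with equality when $\lambda^*_{i,j}>0$. This is condition 3.

Next let $\pi_i$ be any robustly feasible policy. Then (5) gives $H_0\le\overline\Lambda_{i,0}(\pi)$, so $H_0\le c_{i,0}$. Finally, (2) implies

$$p_k\overline\Lambda_{i,k}(\pi^*)+(1-p_k)\underline\Lambda_{i,k}(\pi^*)\le H_k\le c_{i,k}$$

for every $k$. Thus $\pi^*$ is a $p$-RFNE. □

*Proof of Corollary 1.* At $p=(0,1)$ we have $H^p_{i,1}=\overline\Lambda_{i,1}$. Apply Theorem 1 and (1). □

*Proof of Corollary 2.* Apply Theorem 1 with $p=(0,1/J,\dots,1/J)$ to the budgets $c_{i,j}-\kappa$, whose Slater margin is $\xi-\kappa$. By (1), $\overline\Lambda_{i,j}(\pi^*)\le c_{i,j}$. Let $\pi_i$ be robustly feasible for the original budgets. Inequality (5) for the lowered budgets gives

$$\underline\Lambda_{i,0}(\pi^*)=H_0\le\overline\Lambda_{i,0}(\pi_i,\pi^*_{-i})+\kappa\sum_j\lambda^*_{i,j}.$$

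The multiplier sum is at most $D/(\xi-\kappa)$, which proves the gap bound.

If the game is tabular and $\xi=\kappa$, apply the first part to the budgets $c_{i,j}+1/n$ and take a convergent subsequence of profiles. The robust values are continuous in $\pi$, since they come from fixed points of $\gamma$-contractions that depend continuously on $\pi$. The limit profile is robustly feasible. □

## B PROOFS: THE TWO THRESHOLDS ARE SHARP

### B.1 A construction that penalizes mixing

Fix a set $I\subseteq\{0,\dots,J\}$ of $n\ge2$ criteria, a probability vector $q$ on $I$, a number $\delta\in(0,1)$ and an integer $M\ge1$. Choose $L$ with $(1-1/n)^L\le\delta$, and write $[M]=\{1,\dots,M\}$. Play proceeds as follows.

1. At the initial state, agent 1 chooses a *mode* $m\in[M]$. Chance draws $r\sim q$, and the next state is $(m,r)$.
2. At $(m,r)$, nature chooses $v\in I^M$ with $v_m=r$. The next state is $(v,1)$, which does not record the mode.
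3. At $(v,l)$, for $1\le l\le L$, agent 1 names a criterion $k\in I$. Nature sees this action and either stops, moving to $\mathrm{stop}(k,l)$, or continues to $(v,l+1)$. Continuing from $l=L$ leads to a sink with no payments.
4. The state $\mathrm{stop}(k,l)$ is reached at time $l+2$. It charges $\gamma^{-(l+2)}$ to criterion $k$ of agent 1 and leads to the sink.

Nature's choices are finite sets of point masses, independent across state–action pairs, so the uncertainty is $(s,\mathbf a)$-rectangular. For a state-independent action set, take $\mathcal A_1=[M]\times I$ and ignore the unused coordinates. Other agents will affect only payments at the initial state.

On every path, the discounted charge from these four steps to each criterion is $0$ or $1$. Let $F_k(\pi_1)$ be its worst-case expectation for criterion $k$, and let $x\in\Delta([M])$ be the law of the mode. To maximize this charge, nature stops as soon as $k$ is named. Therefore

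$$F_k(\pi_1)=\sum_mx_m\sum_{r\in I}q_r\max_{v:\,v_m=r}\phi_k(v),\qquad\phi_k(v)=1-\prod_{l=1}^L\big(1-\pi_1(k\mid v,l)\big).\tag{6}$$

**Lemma 3.** *(a) For each mode $m$, some deterministic policy chooses $m$ and has $F_k=q_k$ for all $k\in I$.*

*(b) Every stationary policy has $F_k\ge1-\delta-n\|x\|_\infty$ for some $k\in I$.*

*Proof.* (a) Name $v_m$ at every state $(v,l)$. Then $\phi_k(v)=\mathbf 1\{v_m=k\}$, and (6) equals $q_k$.

(b) For each $v$ choose $\chi(v)\in I$ with $\sum_l\pi_1(\chi(v)\mid v,l)\ge L/n$. The arithmetic–geometric mean inequality gives

$$\phi_{\chi(v)}(v)\ge1-(1-1/n)^L\ge1-\delta.$$

Let $\mathcal B_k$ be the set of modes $m$ for which some slice $\{v:v_m=r\}$ contains no point with $\chi(v)=k$. We claim that $|\mathcal B_k|<n$ for some $k$. The argument is the diagonal one from König's theorem on cardinal sums and products.

Suppose every $\mathcal B_k$ has at least $n$ elements. Choose distinct modes $m_k\in\mathcal B_k$, one for each $k\in I$, and values $r_k$ such that $v_{m_k}=r_k$ implies $\chi(v)\ne k$. Because the modes are distinct, some $v$ has $v_{m_k}=r_k$ for all $k$. Then $\chi(v)$ differs from every element of $I$, a contradiction.

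Take $k$ with $|\mathcal B_k|<n$. For $m\notin\mathcal B_k$, every maximum in (6) is at least $1-\delta$. Hence

$$F_k\ge(1-\delta)\Big(1-\sum_{m\in\mathcal B_k}x_m\Big)\ge1-\delta-n\|x\|_\infty.\qquad\square$$

### B.2 No equilibrium above total weight one

*Proof of Theorem 2.* Let $I=\{k:p_k>0\}$ and $q_k=p_k/|p|$. Since $|p|>1$, we have $n=|I|\ge2$ and $q_k<p_k$ on $I$. Use the construction of Appendix B.1 with

$$\delta=\tfrac15\min_{k\in I}(p_k-q_k),\qquad K=3n/\delta,\qquad M=\lceil K/\delta\rceil.$$

At the initial state agent 2 simultaneously guesses the mode, with law $y$. A correct guess gives agent 2 reward $K$ and charges $K$ to every criterion $k\in I$ of agent 1. There are no other payments. Thus

$$\overline\Lambda_{1,k}=K\,x^\top y+F_k\qquad(k\in I).$$

Set $c_{1,j}=q_j+2\delta$ for $j\in I\setminus\{0\}$. All other costs are zero and have budget $1$. Nature does not affect the initial payments, so all spreads are at most $1$.

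Against any $y$, agent 1 can choose a mode with $y_m\le1/M$ and follow Lemma 3(a). This gives $\overline\Lambda_{1,k}\le q_k+\delta$ for all $k\in I$. Robust Slater therefore holds with margin $\delta$. If $0\in I$, the same response shows that $c_{1,0}\le q_0+\delta$. Hence $c_{1,k}\le q_k+2\delta$ throughout $I$.

Suppose a profile has $e_{i,k}<1-p_k+\delta$ for all $i,k$. For $k\in I$ we obtain

$$K\,x^\top y+F_k<1-(p_k-q_k)+3\delta\le1-2\delta.\tag{7}$$

In particular $Kx^\top y<1$. Agent 2's gap satisfies $e_{2,0}=K(\|x\|_\infty-x^\top y)<2$. Adding these inequalities gives $\|x\|_\infty<3/K=\delta/n$. By Lemma 3(b), some $F_k$ is at least $1-2\delta$, contradicting (7).

By (1), a $p$-RFNE would have $e_{i,k}\le1-p_k$ for all $i,k$, so none exists. □

### B.3 No feasible profile below the margin threshold

*Proof of Theorem 3.* Use the construction of Appendix B.1 with $I=\{1,\dots,J\}$, uniform $q$, and

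$$\delta=\tfrac14(1-1/J-\xi),\qquad\eta=\delta/J,\qquad K=10/\eta^2,\qquad M=\lceil K/\delta\rceil.$$

All rewards are zero. Every budget of agent 1 equals $1/J+\delta+\xi=1-3\delta$.

**The guards.** Add $M$ agents, called guards. At the initial state guard $m$ chooses $b_m\in\{0,1\}$, and we write $y_m=\mathbf E\,b_m$. If agent 1 chooses mode $\hat m$, each of its costs is charged

$$K\,b_{\hat m}\Big/\max\Big\{1,\sum_lb_l\Big\}.\tag{8}$$

At the same state guard $m$ pays the two nonnegative costs

$$M\Big[1+(1-b_m)\big(\mathbf 1\{\hat m=m\}-\eta/2\big)\Big],\qquad M\Big[1+b_m\big(\eta/2-\mathbf 1\{\hat m=m\}\big)\Big].$$

Each has budget $M+1$. The guard's remaining costs are zero, with budget $1$, and it pays nothing later. All spreads are again at most $1$.

**Robust Slater holds.** The charges (8) sum to at most $K$ over the $M$ modes. Against any guard profile, some mode therefore has expected charge at most $K/M\le\delta$. Lemma 3(a) gives agent 1 a response with margin $\xi$.

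Guard $m$ can play $b_m=1$ if $x_m\ge\eta/2$, and $b_m=0$ otherwise. Both its expected costs are then at most $M$, which leaves margin $1>\xi$.

**No profile is robustly feasible.** Suppose one is. Then $F_j\le1-3\delta$ for all $j$, so Lemma 3(b) supplies a mode $m$ with $x_m>\eta$. The guards' budgets say that, for every $l$,

$$(1-y_l)(x_l-\eta/2)\le1/M,\qquad y_l(\eta/2-x_l)\le1/M.$$

Since $M\ge4/\eta$, the first inequality at $l=m$ gives $y_m\ge1/2$. Summing the second over $l$ gives $(\eta/2)\sum_ly_l\le1+\sum_lx_ly_l\le2$, so $\sum_ly_l\le4/\eta$.

By independence and Jensen's inequality, the expectation of (8) is at least

$$K\,x_my_m\,\mathbf E\frac1{1+\sum_{l\ne m}b_l}\ \ge\ \frac{K\eta}{2(1+4/\eta)}\ \ge\ \frac{K\eta^2}{10}=1.$$

This exceeds agent 1's budget $1-3\delta$, a contradiction. □
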